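# The Minimal Rank of a Neural Controlled Differential Equation

Claude

*Autonomous unpublished manuscript*

## Abstract

The vector field of a neural controlled differential equation (Neural CDE) is a matrix, and the layer producing it can dominate the parameter count. Factorising the matrix is a natural remedy, but the original attempt, at rank one, hurt performance. We determine how much rank is needed. Rank one is not universal at any width. Rank two is universal, and simulates any given CDE using one additional hidden channel. Without that channel there is a topological obstruction, located at the states that a straight-line input can hold at rest. We give an exact formula for the least rank whenever these rest points are nondegenerate. For a generic smooth model it reduces to a dichotomy: rank two suffices if there are no rest points, and otherwise the rank cannot be lowered at all. Finally we find the optimal rate of low-rank approximation in terms of the smoothness of the input, and show that on the set of all 1-Lipschitz inputs only full rank is universal.

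## 1 Introduction

The Neural CDE of Kidger, Morrill, Foster and Lyons [1] interpolates a time series with $v$ channels, appends time to obtain a path $X$, and evolves a hidden state $z\in\mathbb R^w$ by $\mathrm dz=f(z)\,\mathrm dX$. The model handles irregular sampling directly, and is a universal approximator [1, 2].

Its drawback is that $f(z)$ is a $w\times(v+1)$ matrix. A network whose last hidden layer has size $\omega$ spends order $\omega vw$ parameters on producing it.

### 1.1 Low-rank vector fields

Writing

$$f(z)=a_1(z)c_1(z)^\top+\cdots+a_r(z)c_r(z)^\top \tag{1}$$

brings this cost down to order $r\omega(v+w)$. The case $r=1$ is tried in [1, Section 6.3], where it is reported to harm classification.

This leaves a question which appears not to have been studied. What can a CDE of rank $r$ compute? At each instant it is blind to all but $r$ directions of its input, so one might expect the required rank to grow with $v$. We find that this can depend on a single hidden channel.

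### 1.2 Contributions

We show that rank two is universal for any number of channels, whilst rank one fails on a quadratic function of eleven observations.

Our main result gives the least rank needed to simulate a given CDE, at every width, under a nondegeneracy condition that holds generically. Its lower bounds allow any continuous encoding of the state and any decoding whatsoever.

We also give matching upper and lower rates for the error of low-rank simulation.

## 2 Background

Fix $T>0$. Let $\mathcal V$ be the space of continuous paths $x\colon[0,T]\to\mathbb R^v$ of bounded variation, with the norm $\|x\|_\infty+|x|_{BV}$ used in [1]. Write $X_t=(x_t,t)$.

A *field of width $w$* is a globally Lipschitz map $g\colon\mathbb R^w\to\mathbb R^{w\times(v+1)}$. Its *rank* is $\max_y\operatorname{rank}g(y)$. Let $\Phi^g_t(y;x)$ denote the solution of

$$y_t=y+\int_0^t g(y_s)\,\mathrm dX_s .$$

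We split off the time column as $g=(\widehat g,g_0)$, and put

$$G(y,u)=\widehat g(y)u+g_0(y).$$

For a Lipschitz input the equation then reads $\dot y=G(y,\dot x)$. For a field $f$ we define $\widehat f$, $f_0$ and $F$ likewise. Existence, uniqueness, continuity and reparameterisation invariance of solutions are covered in [3].

## 3 Method

Our basic construction reads the input along one rapidly turning direction. Let $m=\lfloor v/2\rfloor$ and

$$b(s)=\sqrt2\,(\cos s,\sin s,\ldots,\cos ms,\sin ms),$$

with a further entry $1$ appended if $v$ is odd. Then $|b|^2=v$, and

$$N(s)=b(s)b(s)^\top-I$$

is a trigonometric polynomial with mean zero and operator norm at most $v$.

Given a field $g$ and a frequency $n\in\mathbb R$, add a clock channel $c$ with $c_0=0$, and solve

$$\mathrm dz=\widehat g(z)\,b(nc)b(nc)^\top\mathrm dx+g_0(z)\,\mathrm dt,\qquad \mathrm dc=\mathrm dt. \tag{2}$$

This has the form (1) with $r=2$. One term reads the data and the other reads time.

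### 3.1 Universal approximation

As $bb^\top$ averages to the identity, a suitable frequency makes (2) follow the original equation.

**Theorem (Informal).** *Every CDE can be simulated by a CDE of rank two with one more hidden channel. Neural CDEs of rank two are therefore universal on compact subsets of $\mathcal V$.*

See Proposition B.1 and Theorem B.2 in Appendix B.

### 3.2 Comparison to rank-one models

A field of rank one moves its state back and forth along a single curve, whatever the width. From a given initial state it can thus remember only one real number.

**Theorem (Informal).** *There is a quadratic function of eleven equally spaced observations for which no Neural CDE of rank one has smaller worst-case error than the zero predictor.*

See Theorem C.2 in Appendix C. This offers an explanation for the experiment in [1].

### 3.3 Simulating without a spare channel

Suppose now that we may not add a clock. Call $(y,u)$ a *rest point*, and $y$ a *rest state*, if $G(y,u)=0$. Define

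$$\kappa(y)=\begin{cases}\operatorname{rank}g(y)&\text{if the rank of $g$ is constant near $y$},\\ \operatorname{rank}g(y)+1&\text{otherwise.}\end{cases}$$

**Theorem (Informal).** *Let $g$ have width $w$, rank at least two, and nondegenerate rest points. The least rank with which $g$ can be simulated at width $W$ is*

$$r_W(g)=\begin{cases}\infty&W<w,\\ \max\big(\{2\}\cup\{\kappa(y): y\text{ is a rest state}\}\big)&W=w,\\ 2&W>w.\end{cases}$$

*If $g$ is smooth and $w\ge2$, then after adding almost any constant bias, $r_w$ is $2$ if there is no rest point and $\min(w,v+1)$ if there is one.*

The formal statements are Theorem A.3 and Corollary D.4.

Away from rest states the hidden state is always moving, and we build a clock out of its own position. Conversely, we show that a nondegenerate rest point forces every accurate simulator of the same width to come to rest as well. A model at rest cannot change the directions it is reading, so it must read all the relevant ones at once.

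### 3.4 The price of low rank

A low-rank model compensates for its blind directions by turning them faster than the input can follow.

**Theorem (Informal).** *Suppose that $\dot x$ is $\alpha$-Hölder, and that the directions read by the simulator turn at rate at most $\Lambda$. For $2\le r<\operatorname{rank}g$, the best error at rank $r$ over all widths is of exact order $\Lambda^{-\alpha}$. On the set of all 1-Lipschitz inputs, no reduction in rank is possible.*

See Theorem E.1 and Proposition E.2 in Appendix E.

## 4 Examples

Let $v\geq2$.

### 4.1 Copying the input

For $\mathrm dy=\mathrm dx$ we have $w=v$, and every $(y,0)$ is a nondegenerate rest point. So $r_v=v$, whereas $r_{v+1}=2$.

More generally, $r_w=w$ whenever $\widehat g$ has rank $w\geq2$ somewhere. Indeed it then has this rank on an open set, which contains a point where $g$ is differentiable, and that point gives a nondegenerate rest point. This covers ReLU networks.

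### 4.2 Intermediate ranks

Let $1\le k\le v$, and consider the equation of width $v+1$ given by

$$\mathrm dy^i=\mathrm dx^i\quad(i\le k),\qquad \mathrm dy^i=c\,\mathrm dx^i-y^i\,\mathrm dt\quad(i>k),\qquad \mathrm dc=-c\,\mathrm dt .$$

Its rest points are nondegenerate and have $c=0$. The rank is $k$ at each rest state, and $v+1$ wherever $c\neq0$. So $r_{v+1}=k+1$, and every value from $2$ to $v+1$ occurs.

### 4.3 A degenerate model

For $\mathrm dy=\mathrm dx$, $\mathrm dc=0$, all rest points are degenerate and have $\kappa=v$. This equation is the limit as $\delta\to0$ of those with $\mathrm dc=\delta\,\mathrm dt$, which have no rest points. So $r_{v+1}=2$. Taking $v\ge3$ shows that nondegeneracy cannot be dropped.

## 5 Related work

Universality with unrestricted fields is proved in [1, 2], and [4] treats path-dependent dynamics. [5] reduces the parameter count through implicit function Jacobians. For linear CDEs, [6] shows that diagonal transition matrices lose expressivity, and [7] gives structured families that retain it. Those constraints apply to the transition matrix of each channel separately, whereas ours limits how many input directions are read at once. [8] studies a rank bottleneck in discrete RNNs, and [9] the information lost between observations.

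Fast switching is a classical tool of control theory, and (2) is a smooth version of it. The closest result that we know of is [10], which uses the chattering lemma to approximate a given closed-loop system by activating its inputs one at a time on an external schedule. Our main theorem concerns the case in which no such schedule is available.

Our lower bound uses two classical ideas. One is Krasnosel'skii's comparison of a vector field with the displacement of its flow [11]. The other is Borsuk's theorem on odd maps [12]. Degree obstructions are also familiar from feedback stabilisation [13], and [14] adds channels to remove a different topological obstruction for Neural ODEs.

## 6 Discussion

### 6.1 Considerations

**The time channel.** If time is not a channel and the input may move in any direction, then the rank can never be reduced. A simulator of lower rank has a direction in its initial kernel to which the target responds, and a straight line in that direction leaves the simulator frozen.

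**The choice of norm.** Unrestricted CDEs are universal both on compact subsets of $\mathcal V$ and on the 1-Lipschitz paths from the origin with the uniform norm. The least universal rank is $2$ in the first setting and $v+1$ in the second.

### 6.2 Limitations

**Training and size.** These are approximation results, and we have run no experiments. Rank two shrinks the final layer, but the earlier layers may need to grow with the accuracy required.

**Degenerate rest points.** When these are present, the upper and lower bounds of Theorem A.3 may differ. We do not determine $r_w$ in general in that case.

## 7 Conclusion

Rank one reduces a Neural CDE to a scalar equation, whilst rank two retains universality. A given model can always be compressed to rank two by adding one channel. Without that channel, the extent to which a nondegenerate model can be compressed is decided by its rest points.

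# Supplementary material

Appendix A states the main theorem. Appendices B and C treat ranks two and one. Appendix D, which contains most of the work, treats simulation at equal width. Appendix E proves the rates.

## A The least rank of a simulation

**Definition A.1 (Simulation).** A *simulator* of width $W$ for a field $g$ of width $w$ consists of a field $f$ of width $W$, a continuous map $E\colon\mathbb R^w\to\mathbb R^W$, and an arbitrary map $D\colon\mathbb R^W\to\mathbb R^w$. Its *error* on $B\subseteq\mathbb R^w$ and $K\subseteq\mathcal V$ is

$$\sup_{y\in B,\ x\in K,\ t\in[0,T]}\big|D(\Phi^f_t(Ey;x))-\Phi^g_t(y;x)\big| .$$

A *test set* is a compact subset of $\mathcal V$ whose elements share a Lipschitz constant. Let $r_W(g)$ be the least $r$ such that, for every compact $B$ and every test set $K$, there are simulators of width $W$ and rank at most $r$ with arbitrarily small error. If there is no such $r$, put $r_W(g)=\infty$.

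Natural cubic splines through bounded data, with gaps bounded below, lie in a test set [1, Lemmas B.8 and B.9]. In our constructions $E$ and $D$ are coordinate inclusions and projections. The lower bounds in Theorem A.3 use only straight-line inputs, which are themselves natural cubic splines.

**Definition A.2.** A rest point is *nondegenerate* if $G\colon\mathbb R^{w+v}\to\mathbb R^w$ is differentiable there, with surjective derivative.

Note that $g$ and $\widehat g$ have equal rank at a rest state. Also, rank is lower semicontinuous. So if it is not constant near $y$, then there are points of larger rank arbitrarily close to $y$.

**Theorem A.3.** *Let $g$ be a field of width $w$ and rank at least two. Then $r_W(g)=\infty$ for $W<w$, and $r_W(g)=2$ for $W>w$. Moreover*

$$\max\Big(2,\max_{(y,u)\text{ nondegenerate rest point}}\kappa(y)\Big)\ \le\ r_w(g)\ \le\ \max\Big(2,\max_{(y,u)\text{ rest point}}\kappa(y)\Big),$$

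*where an empty maximum is zero.*

*Proof.* If $W<w$, then by the Borsuk–Ulam theorem $E$ identifies two antipodal points of the unit sphere. The error at time zero is then at least one. Proposition C.3 gives $r_W\geq2$ for every $W$. Proposition B.1, padded with idle channels, gives $r_W\le2$ for $W>w$. The remaining bounds are Propositions D.2 and D.3. ∎

We will use the following standard estimate repeatedly.

**Lemma A.4.** *Let $g$ be $L$-Lipschitz. Let $X,Y,e$ be continuous paths of variation at most $\ell$, with $X_0=Y_0$ and $e_0=0$. Suppose that*

$$\mathrm dy=g(y)\,\mathrm dX,\qquad \mathrm dz=g(z)\,\mathrm dY+\mathrm de,\qquad y_0=z_0,$$

*and that $|g(z_t)|\le M$. Then $\|y-z\|_\infty\le C(\|X-Y\|_\infty+\|e\|_\infty)$, where $C$ depends only on $L,M,\ell$.*

*Proof.* We have

$$z_t-y_t=\int_0^t(g(z)-g(y))\,\mathrm dX+\int_0^tg(z)\,\mathrm d(Y-X)+e_t .$$

The variation of $g(z)$ is at most $L(M+1)\ell$. Integration by parts therefore bounds the second integral by $(M+L(M+1)\ell)\|X-Y\|_\infty$. Now apply Grönwall's inequality. ∎

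The fields that we construct are locally Lipschitz, and the relevant trajectories stay in a fixed ball. Multiplying by a scalar cutoff outside that ball makes them globally Lipschitz without increasing their rank. We do this without further comment.

## B Rank two

**Proposition B.1.** *Let $g$ be a field, and let $B\subseteq\mathbb R^w$ and $K\subseteq\mathcal V$ be compact. For suitable $n$, the simulator (2) has arbitrarily small error on $B$ and $K$.*

*Proof.* The component $z$ of (2) solves the equation for $g$ with input

$$\widetilde x_t=x_t+\int_0^tN(ns)\,\mathrm dx_s .$$

The variation of $\widetilde x$ is at most $v|x|_{BV}$, so $z$ is bounded independently of $n$. By Lemma A.4 it suffices to make $\int_0^tN(ns)\,\mathrm dx_s$ small, uniformly over $x\in K$ and $t\in[0,T]$.

Since $|N|\le v$, these integrals are equicontinuous in $(x,t)$ as $n$ varies. By compactness we need only consider finitely many pairs $(x,t)$. Each entry of each integral is then a fixed linear combination of Fourier transforms $\widehat\mu(jn)$, where $j$ is a nonzero integer and $\mu=1_{[0,t]}\mathrm dx^i$.

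These measures are finite and have no atoms. For any such measure, Wiener's lemma [15] states that

$$\frac1{2a}\int_{-a}^a|\widehat\mu(\xi)|^2\,\mathrm d\xi\to0\qquad\text{as }a\to\infty.$$

The sum of the finitely many terms $|\widehat\mu(jn)|^2$ thus has mean value zero in $n$, and some $n$ makes them all small. ∎

**Theorem B.2.** *Let $K\subseteq\mathcal V$ be compact and let $q\in\mathbb N$. The maps $x\mapsto\ell(\Phi^f_T(\zeta(X_0);x))$ are dense in $C(K;\mathbb R^q)$, where $\ell$ is linear, $f$ has any width and the form (1) with $r=2$, and $\zeta,a_i,c_i$ are ReLU networks.*

*Proof.* By [1, Theorem B.7], density holds with continuous $\zeta$ and unrestricted fields. The fields in that proof are linear, and hence Lipschitz. Apply Proposition B.1 with $B=\{\zeta(X_0):x\in K\}$. This gives density with fields of the form (1), with $r=2$ and continuous factors.

Now approximate $\zeta$ uniformly on the initial values, and the four factors uniformly on a compact neighbourhood of the trajectories, by ReLU networks [16]. Clipping their outputs makes the resulting field Lipschitz. The trajectories converge uniformly by Grönwall's inequality. ∎

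## C Rank one

**Lemma C.1.** *Let $f$ have rank at most one, and fix $z_0$. There are a curve $\gamma$ and a continuous real function $s$ on $[0,T]\times\mathcal V$ such that $\Phi^f_t(z_0;x)=\gamma(s(t,x))$.*

*Proof.* If $f(z_0)=0$ then the solution is constant. Otherwise let $\Omega=\{f\ne0\}$. Near each point of $\Omega$, normalising a nonzero column of $f$ gives a Lipschitz unit vector field which spans the range of $f$ and is unique up to sign.

Let $\gamma\colon J\to\Omega$ be a maximal $C^1$ unit-speed curve tangent to this range, with $\gamma(0)=z_0$. Then $f(\gamma)=\gamma'\beta^\top$, where $\beta=f(\gamma)^\top\gamma'$ is locally Lipschitz. Let $s$ solve

$$\mathrm ds=\beta(s)^\top\mathrm dX,\qquad s_0=0.$$

By uniqueness, $z_t=\gamma(s_t)$ for as long as $s$ exists.

By backward uniqueness $z$ never reaches a zero of $f$, so it stays in a compact subset of $\Omega$. Hence $\beta(s_t)$ is bounded, and $s$ has a finite limit at the end of its interval of existence. This limit is not an endpoint of $J$, since at a finite endpoint the maximal curve $\gamma$ converges to a point outside $\Omega$. So $s$ exists on all of $[0,T]$. It is continuous in $(t,x)$ by continuous dependence on the input. ∎

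Take $v=1$ and knots $t_i=iT/10$ for $0\le i\le10$. (For larger $v$, set the other channels to zero.) Let $h_1,\ldots,h_4$ be the cubic B-splines with supports $[t_0,t_4]$, $[t_1,t_5]$, $[t_5,t_9]$ and $[t_6,t_{10}]$. For unit vectors $p,q\in\mathbb R^2$ put

$$x^{p,q}=p_1h_1+p_2h_2+q_1h_3+q_2h_4 .$$

This is the natural cubic spline through its eleven values at the knots, and $p,q$ are linear functions of those values.

**Theorem C.2.** *For every field $f$ of rank at most one, every initial state $z_0$ and every real function $\ell$,*

$$\sup_{p,q}\big|\ell(\Phi^f_T(z_0;x^{p,q}))-p\cdot q\big|\geq1 .$$

*Proof.* The value $s(t_5,x^{p,q})$ is a continuous function of $p$ alone. By the intermediate value theorem it agrees at some pair $p,-p$. The inputs $x^{p,p}$ and $x^{-p,p}$ then give the same state at $t_5$, and they coincide afterwards. So they give the same output, whilst their targets are $1$ and $-1$. ∎

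**Proposition C.3.** *If $g$ has rank at least two, then $r_W(g)\geq2$ for every $W$.*

*Proof.* The vectors $(u,1)$ span $\mathbb R^{v+1}$. So we may choose $y,u_1,u_2$ for which $G_i=G(y,u_i)$ are linearly independent.

For small $p\in(0,\infty)^2$, run the straight line of velocity $(p_1u_1+p_2u_2)/(p_1+p_2)$ for time $p_1+p_2$. From $y$, the target reaches

$$y+p_1G_1+p_2G_2+O(|p|^2).$$

Let $p$ range over the circle of centre $(2h,2h)$ and radius $h$. For a small fixed $h$, the target states at opposite points of this circle are a distance apart that is bounded below. By Lemma C.1 and the intermediate value theorem, any simulator of rank at most one reaches the same state at some pair of opposite points. Its error is therefore bounded below. ∎

## D Simulation at equal width

### D.1 Building a clock from the state

A function of the state cannot in general increase along every trajectory, since there may be periodic orbits. We construct one which keeps time except during a bounded number of short resets.

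**Lemma D.1.** *Let $H\subseteq Q\subseteq\mathbb R^w$ be compact, with no rest state in $H$. Let $R>0$ and $0<\delta\le1/2$. Then there are an integer $m$ and smooth functions $\theta\colon\mathbb R^w\to\mathbb R$ and $\chi\colon\mathbb R^w\to[0,1]$, with $\chi=1$ on an open set containing $H$, such that the following holds.*

*Suppose that $z\colon[0,T]\to Q$ solves $\dot z=G(z,u_t)$, with $u$ measurable and $|u_t|\le R$. Then there are at most $m$ disjoint intervals, of total length at least $T-\delta$, on each of which either*

*(a) $\chi(z_t)=0$ throughout, or*

*(b) $\chi(z_t)=1$ throughout and $\big|\frac{\mathrm d}{\mathrm dt}\theta(z_t)-1\big|\le\delta$ almost everywhere.*

*Proof.* If $H$ is empty, take $\chi=\theta=0$. Otherwise let $y\in H$. As $g_0(y)$ is not in the range of $\widehat g(y)$, there is a vector $\xi$ with $\xi\cdot G(y,u)=1$ for all $u$. Choose a basis $\xi^1,\ldots,\xi^w$ of $\mathbb R^w$ consisting of vectors close to $\xi$, and $\rho>0$, so that

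$$|\xi^k\cdot G(z,u)-1|\le\delta\qquad\text{for all $k$, whenever }|z-y|\le2\rho\text{ and }|u|\le R. \tag{3}$$

Define the norm $\|h\|=\max_k|\xi^k\cdot h|$. Choose $a>0$ so that $\|h\|\le2a$ implies $|h|\le\rho$.

Finitely many of the open boxes $\{\|z-y\|<a\}$ cover $H$. Index them and their data by $j=1,\ldots,J$. Choose $m_0$ so that every trajectory in the statement moves by at most $\min_j\rho_j$ in time $T/m_0$. Then choose $0<\eta\le\min_ja_j$ with $4wJm_0\eta\le\delta$.

Let $\chi_j\colon\mathbb R^w\to[0,1]$ be smooth, equal to $1$ where $\|z-y_j\|_j\le a_j$, and equal to $0$ where $\|z-y_j\|_j\geq a_j+\eta$. Put

$$p_j=\chi_j\prod_{i<j}(1-\chi_i),\qquad \chi=\sum_jp_j=1-\prod_j(1-\chi_j),\qquad \theta(z)=\sum_jp_j(z)\,\xi^1_j\cdot z .$$

Divide $[0,T]$ into $m_0$ equal pieces. Fix a piece, and any $j$ for which $\chi_j(z_t)$ is not identically zero on it. Throughout this piece $z$ stays within $2\rho_j$ of $y_j$. By (3), each coordinate $\xi^k_j\cdot(z_t-y_j)$ increases at rate at least $1/2$. Its absolute value therefore lies in $[a_j,a_j+\eta]$ on at most two intervals, each of length at most $2\eta$.

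Remove these intervals, for every piece, every such $j$ and every $k$. We have removed total length at most $\delta$, and at most $m=m_0(2wJ+1)$ intervals remain.

On each remaining interval, every $\chi_j(z_t)$ is continuous with values in $\{0,1\}$, and so is constant. If they all vanish then (a) holds. Otherwise $\theta(z_t)=\xi^1_j\cdot z_t$ for the first $j$ with $\chi_j(z_t)=1$, and (3) gives (b). ∎

**Proposition D.2.** *Let $r\geq2$, and suppose that $\kappa(y)\le r$ at every rest state. Then $r_w(g)\le r$.*

*Proof.* We may assume that $r\le v$, as otherwise $f=g$ will do. Fix a compact $B$, and a test set $K$ with Lipschitz constant $R$. Let $Q$ be a closed ball containing all solutions on $[0,T]$ of $\dot z=G(z,u_t)$ with $z_0\in B$ and $|u_t|\le vR$. Let $0<\delta\le1/2$. Constants $C$ below do not depend on $\delta$ or $n$.

**Truncating the field.** Let $\sigma(y)^2$ be the $r$-th largest eigenvalue of $\widehat g(y)^\top\widehat g(y)$, with $\sigma\geq0$. Let $\lambda(s)=\min(1,\max(0,s))$, and define the $v\times v$ matrix

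$$\Gamma=\lambda\big(\delta^{-2}(\widehat g^\top\widehat g-\sigma^2I)\big).$$

It is locally Lipschitz in $y$, because eigenvalues and Lipschitz functions of a symmetric matrix depend on that matrix in a Lipschitz way. Diagonalising shows that

$$0\le\Gamma\le I,\qquad\operatorname{rank}\Gamma\le r-1,\qquad|\widehat g(I-\Gamma)|\le\sqrt{\sigma^2+\delta^2}.$$

**Constructing the simulator.** Let $O$ be the interior of $\{y:\operatorname{rank}g(y)\le r\}$. By hypothesis, each rest state either has $\sigma=0$ or lies in $O$. So, writing $Q_\delta=\{y\in Q:\sigma(y)\geq\delta\}$, the compact set $H=Q_\delta\setminus O$ contains no rest state.

Apply Lemma D.1 with speed bound $vR$. This gives $m,\theta,\chi$ and an open set $U\supseteq H$ on which $\chi=1$.

The set $Q_\delta\setminus U$ is a compact subset of $O$. Take a smooth $\beta\colon\mathbb R^w\to[0,1]$ equal to $1$ on it and to $0$ outside $O$. Put $\Gamma'=\beta I+(1-\beta)\Gamma$. At every point of $Q\setminus U$ either $\beta=1$ or $\sigma<\delta$, so

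$$|\widehat g(I-\Gamma')|\le2\delta\qquad\text{on }Q\setminus U. \tag{4}$$

Take $n\geq m/\delta$, let $E$ and $D$ be the identity, and define

$$S=(2\chi-1)_+\,b(n\theta)b(n\theta)^\top+(1-2\chi)_+\,\Gamma',\qquad f=(\widehat gS,\ g_0).$$

On $O$ we have $\operatorname{rank}f(y)\le\operatorname{rank}g(y)\le r$. At any point at most one of the two terms of $S$ is nonzero. Hence $\operatorname{rank}S\le r-1$ outside $O$, and $f$ has rank at most $r$ everywhere. Also $|S|\le v$.

**Estimating the error.** Let $x\in K$ and $z_0\in B$. The simulator solves $\dot z=G(z,S(z)\dot x)$. So it stays in $Q$, and Lemma D.1 applies to it, whatever the value of $n$.

Let $N_t=N(n\theta(z_t))$ on the intervals of type (b), and let $N_t=0$ elsewhere. Then

$$\dot z=G(z,\dot{\widetilde x})+\dot e,\qquad\text{where}\quad\widetilde x_t=x_t+\int_0^tN_s\dot x_s\,\mathrm ds,\quad e_t=\int_0^t\widehat g(z_s)(S(z_s)-I-N_s)\dot x_s\,\mathrm ds .$$

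The derivative $\dot e$ vanishes on intervals of type (b). By (4) it is at most $2\delta R$ on intervals of type (a). It is at most $C$ on the remaining set, whose measure is at most $\delta$. Thus $|e|_{BV}\le C\delta$.

Let $\mathbf N$ be a bounded primitive of $N$, and write $\theta_t=\theta(z_t)$. On an interval of type (b),

$$N_t=\frac1n\frac{\mathrm d}{\mathrm dt}\mathbf N(n\theta_t)+N_t\,(1-\dot\theta_t).$$

Summing over the intervals gives

$$\sup_t\Big|\int_0^tN_s\,\mathrm ds\Big|\le C\Big(\frac mn+\delta\Big)\le C\delta .$$

The set $\{\dot x:x\in K\}$ is compact in $L^1$. So for each $\gamma>0$ it has a finite $\gamma$-net of step functions, and hence

$$\|\widetilde x-x\|_\infty\le v\gamma+C_\gamma\delta.$$

Choose $\gamma$ small and then $\delta$ small. As $|\dot{\widetilde x}|\le vR$, Lemma A.4 shows that the error is arbitrarily small. ∎

### D.2 Rest points obstruct compression

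**Proposition D.3.** *Let $w\geq2$, and let $(y^*,u^*)$ be a nondegenerate rest point. Then $r_w(g)\geq\kappa(y^*)$.*

*Proof.* Put $k=\operatorname{rank}g(y^*)$. Let $B$ be the closed unit ball about $y^*$, and let $K$ consist of the lines $t\mapsto tu$ with $|u-u^*|\le1$. Throughout, $u$ lies in this ball.

Consider a simulator of width $w$ with error at most $\varepsilon$. We take $\varepsilon$ sufficiently small in terms of $g$, $T$ and the rest point only. Let $\phi^u_t$ and $\psi^u_t$ be the flows of $G(\cdot,u)$ and $F(\cdot,u)$. Equal states have equal decodings, so for $y,y'\in B$ and $t\in[0,T]$,

$$\psi^u_t(Ey)=Ey'\quad\Longrightarrow\quad|\phi^u_t(y)-y'|\le2\varepsilon. \tag{5}$$

Uniformly in $y\in B$ and $u$, we have $\phi^u_t(y)=y+tG(y,u)+O(t^2)$. Taking $y'=y$ and $t=\sqrt\varepsilon$ in (5) gives

$$F(Ey,u)=0\quad\Longrightarrow\quad|G(y,u)|\le C\sqrt\varepsilon. \tag{6}$$

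Let $V\subseteq\mathbb R^v$ be the row space of $\widehat g(y^*)$, which has dimension $k$, and let $P$ be the orthogonal projection onto it. We have $G(y,u)=\widehat g(y^*)(u-u^*)+O(|y-y^*|)$. So by (6) there is an open ball $U$ about $y^*$, of radius at most $1/2$ and independent of $\varepsilon$, such that

$$y\in U,\quad F(Ey,u)=0\quad\Longrightarrow\quad|P(u-u^*)|\le1/16. \tag{7}$$

Define

$$Z=\{y\in U:\ F(Ey,u)=0\text{ for some $u$ with }|u-u^*|\le1/2\}.$$

**That $Z$ is nonempty.** Choose a $w$-dimensional subspace on which the derivative of $G$ at $(y^*,u^*)$ is invertible. Let $\Delta\subseteq U\times\{|u-u^*|\le1/2\}$ be a closed disc centred at $(y^*,u^*)$ and parallel to this subspace. If $\Delta$ is small enough, then $G\colon\partial\Delta\to\mathbb R^w\setminus\{0\}$ has degree $\pm1$.

Let $\mu=\min_{\partial\Delta}|G|$. Fix $\tau\in(0,T]$ such that, for $(y,u)\in\partial\Delta$ and $0\le t\le\tau$,

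$$|\phi^u_t(y)-y-tG(y,u)|\le t\mu/2\qquad\text{and}\qquad|\phi^u_t(y)-y|\le1/2. \tag{8}$$

If $\varepsilon<\tau\mu/8$, it follows that

$$|\phi^u_t(y)-y|>2\varepsilon\qquad\text{for }t\in[\tau/2,\tau]. \tag{9}$$

We now deform $(y,u)\mapsto F(Ey,u)$ in three stages, through maps $\partial\Delta\to\mathbb R^w\setminus\{0\}$.

First, use

$$t^{-1}\big(\psi^u_t(Ey)-Ey\big),\qquad 0\le t\le\tau,$$

extended continuously to $F(Ey,u)$ at $t=0$. If this vanished, the orbit of $Ey$ would be constant or have a period in $(0,\tau]$. It would then return to $Ey$ at some time in $[\tau/2,\tau]$, contrary to (5) and (9).

Second, use

$$\psi^u_s\big(E\phi^u_{\tau-s}(y)\big)-Ey,$$

with $s$ decreasing from $\tau$ to $0$. The point $\phi^u_{\tau-s}(y)$ lies in $B$ by (8). So a zero would give $|\phi^u_\tau(y)-y|\le2\varepsilon$ by (5), again contrary to (9).

We have arrived at $E(c+h)-E(c-h)$, where

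$$c=\tfrac12(\phi^u_\tau(y)+y),\qquad h=\tfrac12(\phi^u_\tau(y)-y).$$

Third, move $c$ linearly to $y^*$, and then stretch $h$ to unit length. The points $c\pm h$ remain in $B$ and remain more than $2\varepsilon$ apart. By (5) with $t=0$, no zero occurs.

The final map is the composition of $h/|h|$ with the map

$$\nu\mapsto E(y^*+\nu)-E(y^*-\nu)$$

on the unit sphere. By (8), $h/|h|$ has the same degree as $G$. The second map is continuous, odd and nowhere zero, so it has odd degree by Borsuk's theorem [12, Proposition 2B.6]. Thus $F(Ey,u)$ has nonzero degree on $\partial\Delta$, and it vanishes somewhere in $\Delta$.

**That $f$ has rank at least $k$.** Let $y\in Z$, with corresponding zero $u$, and let $\mathcal N(y)=\ker\widehat f(Ey)$. If $\nu\in\mathcal N(y)$ is a unit vector, then $u+\nu/2$ is another zero. Applying (7) to both zeros gives

$$|P\nu|\le|\nu|/4\qquad\text{for all }\nu\in\mathcal N(y). \tag{10}$$

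So $\mathcal N(y)\cap V=\{0\}$, and $\operatorname{rank}f(Ey)\geq k$. This completes the proof if $\kappa(y^*)=k$.

**That rank $k$ is insufficient if $\kappa(y^*)=k+1$.** Suppose that $f$ has rank $k$. We claim that $Z=U$. As $Z$ is nonempty and closed in $U$, it suffices to show that it is open.

Let $y\in Z$, with zero $u$. Now $\mathbb R^v=\mathcal N(y)\oplus V$, so we may write $u-u^*=\nu+h$ with $\nu\in\mathcal N(y)$ and $h\in V$. Since $(I-P)\nu=(I-P)(u-u^*)$, (10) gives $|\nu|\le|\nu|/4+1/2$, so that $|\nu|\le2/3$. By (7) and (10),

$$|h|\le|P(u-u^*)|+|P\nu|\le\tfrac1{16}+\tfrac16<\tfrac12 .$$

The vector $(u^*+h,1)$ lies in $\ker f(Ey)$. For $y'$ near $y$ the matrix $f(Ey')$ has rank exactly $k$, so its kernel varies continuously. That kernel therefore contains a vector $(u',1)$ with $|u'-u^*|<1/2$. This proves the claim.

Fix $\bar y\in U$ with $\operatorname{rank}g(\bar y)>k$. By the claim $\bar y\in Z$. Let $u$ be a corresponding zero, and let $\nu_1,\ldots,\nu_{v-k}$ be an orthonormal basis of $\mathcal N(\bar y)$. By (6), $|G(\bar y,\cdot)|\le C\sqrt\varepsilon$ at $u$ and at each $u+\nu_i/2$.

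If such simulators existed for a sequence $\varepsilon\to0$, we could pass to limits of $u$ and the $\nu_i$. The kernel of $g(\bar y)$ would then contain the $v-k+1$ independent vectors $(u,1)$ and $(\nu_i,0)$. This contradicts the choice of $\bar y$. ∎

### D.3 Generic models

**Corollary D.4.** *Let $g$ be a $C^\infty$ field of width $w\geq2$. For Lebesgue-almost every constant matrix $A$,*

$$r_w(g+A)=\begin{cases}2&\text{if $g+A$ has no rest point},\\ \min(w,v+1)&\text{otherwise.}\end{cases}$$

*Proof.* Write $A=(\widehat A,A_0)$. For almost every $A$, the field $g+A$ has rank $\min(w,v+1)$ at every rational point. By Fubini's theorem, for almost every $\widehat A$, the set $Y$ on which $\widehat g+\widehat A$ has rank below $\min(w,v)$ is null. Fix such an $\widehat A$.

The rest points of $g+A$ form the level set at $-A_0$ of the smooth map $(y,u)\mapsto G(y,u)+\widehat Au$. By Sard's theorem, for almost every $A_0$ they are all nondegenerate. The level set is then either empty or a manifold of dimension $v$. By the coarea formula, for almost every $A_0$ it meets $Y\times\mathbb R^v$ in a set of zero $v$-dimensional measure.

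These are Borel conditions on $A$, so they hold together for almost every $A$. For such $A$, if there is a rest state then there is one outside $Y$. If $w\le v$, it has rank $w$, so $\kappa=w$. If $w>v$, it has rank $v$ and is a limit of points of rank $v+1$, so $\kappa=v+1$. Now apply Theorem A.3. ∎

## E Rates and rough inputs

Let $K_0$ be the set of 1-Lipschitz paths with $x_0=0$. It is compact in the uniform norm, but not in $\mathcal V$. For $0<\alpha\le1$, let $K_\alpha$ consist of those $C^1$ paths in $K_0$ with $|\dot x_t-\dot x_s|\le|t-s|^\alpha$.

Say that a simulator of rank at most $r$ has *turning rate at most $\Lambda$* if, along each trajectory under consideration, $f(z_t)=f(z_t)P_t$ for a $\Lambda$-Lipschitz path of orthogonal projections $P_t$ of rank at most $r$.

**Theorem E.1.** *Let $r\geq2$, and let $B$ be a compact set containing a point $y^*$ with $\operatorname{rank}g(y^*)>r$. There are $c,C>0$, depending only on $g,B,T$, for which the following hold.*

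*(i) Let $0<\alpha\le1$ and $\Lambda\geq1$. Every simulator of rank at most $r$ and turning rate at most $\Lambda$, of any width, has error at least $c\Lambda^{-\alpha}$ on $B$ and $K_\alpha$. Some simulator of rank two, width $w+1$ and turning rate at most $\Lambda$ has error at most $C\Lambda^{-\alpha}$.*

*(ii) Every simulator of rank at most $r$ has error at least $c$ on $B$ and $K_0$.*

*Proof.* **The upper bound.** For (2) we may take

$$P_t=\operatorname{diag}\big(v^{-1}b(nt)b(nt)^\top,\ 1\big).$$

This is $C_vn$-Lipschitz for a constant $C_v$, so put $n=\Lambda/C_v$. As $N$ has mean zero, each complete period contributes at most $v(2\pi/n)^{1+\alpha}$ to $\int_0^tN(ns)\dot x_s\,\mathrm ds$. The last incomplete period contributes at most $2\pi v/n$. The total is $O(\Lambda^{-\alpha})$, and Lemma A.4 applies.

**The lower bounds.** Let $z$ be the trajectory of the simulator from $Ey^*$ with input $x=0$. For (i), put $\Pi_s=I-P_s$ and $\eta=\Lambda^{-\alpha}/8$. For (ii), let $\Pi_s$ be the orthogonal projection onto $\ker f(z_s)$, which is measurable in $s$, and put $\eta=1/8$. In both cases $f(z_s)\Pi_s=0$.

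Let $V\subseteq\mathbb R^{v+1}$ be the row space of $g(y^*)$, and let $k=\dim V$. Since $k>r$, the range of $\Pi_s$ meets $V$ nontrivially. So $\sum_ie_i\cdot\Pi_se_i\geq1$ for an orthonormal basis $(e_i)$ of $V$. Given $0<\tau\le T/2$, one of these vectors $e$ therefore satisfies

$$\int_0^\tau e\cdot\Pi_se\,\mathrm ds\geq\tau/k.$$

Define

$$Y_s=(0,s)+\eta\int_0^s\Pi_{s'}e\,\mathrm ds',\qquad0\le s\le\tau .$$

The path $Y$ drives the simulator along the same trajectory $z$.

The last coordinate of $Y$ increases at a rate in $[7/8,9/8]$. Reparameterising by it gives an input with velocity $\eta\widehat p/(1+\eta p_0)$, where $(\widehat p,p_0)=\Pi_se$. Continue this input to time $T$ at constant velocity. Its speed is at most $2\eta$, so it lies in $K_0$. In case (i) its velocity is $4\eta\Lambda$-Lipschitz. Over time $h$ the velocity thus changes by at most $4\eta\min(1,\Lambda h)\le h^\alpha$, so the input lies in $K_\alpha$.

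Let $y$ and $y'$ be the target solutions from $y^*$ driven by $(0,s)$ and by $Y$. On $[0,\tau]$ both stay within $O(\tau)$ of $y^*$, and Grönwall's inequality gives $|y'-y|=O(\eta\tau)$. Hence

$$y'_\tau-y_\tau=\eta\,g(y^*)\int_0^\tau\Pi_se\,\mathrm ds+O(\eta\tau^2).$$

The first term has length at least $\eta\sigma\tau/k$, where $\sigma$ is the least positive singular value of $g(y^*)$. Fix $\tau$ small, independently of the simulator. The two target states are then at least $\eta\sigma\tau/(2k)$ apart, and both must be decoded from the single state $z_\tau$. ∎

Theorem E.1 concerns tracking a state through time. The obstruction persists if only terminal values matter.

Unrestricted CDEs are universal on $K_0$ with the uniform norm. Indeed signatures are continuous there by Lemma A.4, so the usual Stone–Weierstrass argument applies. No smaller rank has this property.

**Proposition E.2.** *There are times $t_1,\ldots,t_j$ such that $x\mapsto(x_{t_1},\ldots,x_{t_j})$ is not a uniform limit on $K_0$ of maps $x\mapsto\ell(\Phi^f_T(z_0;x))$ with $f$ of rank at most $v$. Here the width, the initial state $z_0$ and the map $\ell$ are arbitrary.*

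*Proof.* By rescaling, take $T=3$. Let $x\in K_0$ have velocity $0$ before time $3/2$, and a fixed velocity $\nu$ of length $1/2$ afterwards. Let $z$ be the resulting trajectory, and let $\Pi_s$ be the orthogonal projection onto $\ker f(z_s)$.

As $\operatorname{tr}\Pi_s\geq1$, there are unit vectors $e,e'$ for which

$$d_1=\int_0^1\Pi_se\,\mathrm ds\qquad\text{and}\qquad d_2=\int_2^3\Pi_se'\,\mathrm ds$$

both have length at least $1/(v+1)$. Choose $a_1,a_2$ with $|a_1|+|a_2|=1/4$ so that $a_1d_1+a_2d_2$ has zero time coordinate.

Add $a_1\Pi_se$ to $\dot X$ on $[0,1]$, and add $a_2\Pi_se'$ on $[2,3]$. This changes neither the trajectory $z$ nor the final time. Reparameterising by the time coordinate gives an input $x'\in K_0$ with the same terminal state as $x$.

Let $\rho=\|x-x'\|_\infty$, and write $a_1d_1=(h,h_0)$, so that $|h_0|\le1/4$. Comparing $x$ and $x'$ at the times $1+h_0$, $2+h_0$ and $3$ gives

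$$|h|\le\rho,\qquad|h-h_0\nu|\le\rho,\qquad|a_1d_1+a_2d_2|\le\rho .$$

So $|a_1d_1|\le5\rho$ and $|a_2d_2|\le6\rho$. It follows that $\rho\geq\rho_0:=1/(44(v+1))$.

Take the $t_i$ to be a grid of mesh at most $\rho_0/4$, which does not depend on the model. Then $x$ and $x'$ differ by at least $\rho_0/2$ at some grid point, and yet they give the same output. ∎
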